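\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fill}{\mathrm{Fill}}
\newcommand{\Wel}{\mathrm{Wel}}
\newcommand{\heading}[1]{\medskip\noindent\textbf{#1}}

\title{Implementation in Advised Strategies with Sealed Bids:\\ A $\mathrm{poly}(\log^* m)$ Welfare Guarantee from One Short Message per Bidder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cai, Thomas and Weinberg gave a poly-time mechanism for submodular bidders and $m$ items that guarantees an $O((\log\log m)^3)$-approximation to the optimal welfare in implementation in advised strategies. The best ratio known for a truthful mechanism with polynomial communication is $O(\log\log m)$, due to Rubinstein and Singla, and it uses demand queries.

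We obtain the ratio $O((\log^* m)^2\log\log^* m)$ in advised strategies, with poly-time advice that uses only value queries. The mechanism is a finite randomized game. Each bidder sends at most one message, of polynomially bounded length, so valuations need not have short descriptions. We assume that bids can be sealed, meaning that the seller can hide one bidder's message from the others. Dominance is in expected utility, and we do not claim truthfulness. For XOS bidders, the same sealed-bid mechanism attains the same ratio with polynomial communication at every profile of undominated strategies.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a combinatorial auction, a seller divides $m$ items among $n$ bidders with private valuations $v_1,\dots,v_n$, and aims to maximize the welfare $\sum_i v_i(S_i)$. For submodular bidders who answer value queries honestly, an $e/(e-1)$-approximation can be found in polynomial time~\cite{Von08}. Truthfulness is expensive here. Under standard complexity assumptions, poly-time truthful mechanisms cannot reach the ratio $m^{1/2-\varepsilon}$~\cite{DV16}. They do much better if bidders can answer demand queries, which are NP-hard but need little communication. With such queries the ratio has fallen from $O((\log\log m)^3)$~\cite{AS19} to $O((\log\log m)^2)$~\cite{AKS21}, and recently to $O(\log\log m)$~\cite{RS26}.

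Cai, Thomas and Weinberg~\cite{CTW20} removed the need for demand queries by relaxing the solution concept. The designer publishes \emph{advice}, a poly-time procedure that either leaves a bidder's plan alone or replaces it by a plan that dominates it. The welfare guarantee must hold for all plans that the advice leaves alone. Their main theorem is that a variant of the mechanism of~\cite{AS19} keeps its $O((\log\log m)^3)$ ratio in this sense, called \emph{implementation in advised strategies}.

Their mechanism asks little of the bidders. Each acts once and sends a short message, and nobody has to write down a valuation. This matters, since a submodular function can take exponentially many bits to describe. We keep these features, and show that advice can go well below the ratios known for truthful mechanisms. Recall that $\log^* m$ is the number of times the binary logarithm must be applied to $m$ to reach a value of at most $1$.

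\begin{theorem}\label{thm:main}
For any number of submodular bidders, there is a randomized poly-time mechanism with sealed bids that guarantees an $O((\log^* m)^2\log\log^* m)$-approximation to the optimal welfare in implementation in advised strategies. The mechanism is a finite game in which each bidder sends at most one message, of polynomially bounded length. The advice is deterministic, runs in polynomial time, and uses only value queries.
\end{theorem}

This ratio grows more slowly than every fixed iterate of the logarithm.

\heading{Sealed Bids.} In~\cite{CTW20}, a strategy is a function of the state of the mechanism. We let the seller show a bidder only part of the state, as is usual in games of imperfect information. Our proof needs this, because a bidder who saw an earlier bid could punish it. As in~\cite{CTW20}, dominance refers to expected utility and must hold against all strategies of the other bidders, and the advice sees only one tentative action.

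\heading{Advice via Lottery Tickets.} For each item, the seller keeps a \emph{window} of $L$ candidate prices, spaced by factors of two. Initially $L$ is about $\log m$. Earlier mechanisms spend about $\log L$ groups of bidders searching this window. We use one group to shrink it to about $\log L$ prices, so about $\log^* m$ groups suffice. In this outline we suppress all dependence on $\log^* m$.

The seller offers a lottery ticket for each item and each candidate price. A ticket costs about a $1/L$ fraction of that price. We do not try to make any particular purchase dominant. The advice rules out just two kinds of behavior. First, a bidder should not spend more on tickets than all the items concerned are worth to her. Second, she should not pass up profitable tickets unless the tickets she holds already give her comparable value.

After a bidder chooses her tickets, a coin decides whether she is \emph{sampled} or \emph{stays}. A sampled bidder leaves with nothing, and her tickets are withdrawn from sale. The choice of a bidder who stays is kept secret. Let $\tau_j$ be the highest withdrawn price for item $j$. The first rule implies that $\sum_j\tau_j$ is at most $\mathrm{poly}(L)$ times the optimal welfare.

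Now compare $\tau_j$ with the ideal price of $j$, the one derived from an optimal allocation. Items whose ideal price is below $\tau_j/\mathrm{poly}(L)$ are negligible in total. If the ideal price lies between $\tau_j/\mathrm{poly}(L)$ and $\tau_j$, then it lies in a new window of $O(\log L)$ prices. If it exceeds $\tau_j$, then probably few bidders chose a ticket that high, so the seller can give $j$ to one of the top few ticket holders at random. By the second rule, if the optimal owner of $j$ stayed in this group, then she is one of these few or is well served by the lottery.

\subsection{Roadmap}
Section~\ref{sec:prelim} gives the definitions, and Section~\ref{sec:mech} describes the mechanism. Section~\ref{sec:advice} builds the advice from an approximate demand oracle. Section~\ref{sec:welfare} proves the welfare guarantee, for any class of XOS valuations that has such an oracle. Section~\ref{sec:xos} draws the consequence for undominated strategies. One calculation with the parameters is left to Appendix~\ref{app:param}.

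\subsection{Discussion and Related Work}

\heading{Truthful Mechanisms.} The mechanisms of~\cite{AS19,AKS21,RS26} learn item prices from successive random groups of bidders, and we follow this outline. We also use two standard tools from this line of work, both in nearly the form given in~\cite{CTW20}. One is a second-price auction on a random half of the bidders to fix the price scale~\cite{DNS06}. The other is the revenue-plus-utility analysis of a fixed-price sale~\cite{DNS06,FGL15}. Krysta and V\"ocking~\cite{KV12} promise an item to several bidders at doubling prices and restore feasibility at random, and our lottery is in that spirit. Whether truthful mechanisms with polynomial communication can match Theorem~\ref{thm:main} is not addressed here.

\heading{Related Solution Concepts.} Implementation in advised strategies is a version of the algorithmic implementation of Babaioff, Lavi and Pavlov~\cite{BLP09}. The second-chance mechanism of Nisan and Ronen~\cite{NR07} relaxes truthfulness in a different way. Its bidders submit their valuations together with programs, so it does not apply when valuations have no short description. Jackson~\cite{Jac92} showed that endless chains of dominating strategies make implementation in undominated strategies almost vacuous. A finite game has no such chains. Our bounds on time and communication also hold for all strategies, advised or not. We do not know whether a constant ratio is possible under these restrictions.

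\heading{Threats and Hidden Roles.} Threats by later bidders are the main obstacle to dominance in interactive auctions, and they drive the lower bounds of~\cite{DRV22,Qiu26}. We avoid them by letting a bid affect what others see only when its author has nothing left at stake. Using a fair coin to decide whether a bid is a sample or is real is a familiar idea from single-sample prophet inequalities~\cite{RWW20,DKLRS24}. Here the coin is flipped after a strategic choice, so the sample reflects overbidding as well as true values.

\heading{Other Techniques.} Asking a bidder for several alternative bundles and using a random one appears in simultaneous protocols such as~\cite{BMW18}. Reducing a range of size $L$ to one of size about $\log L$, for a total of $\log^*$ many steps, is known from differentially private learning~\cite{BNS13}. We use no results from these two papers.

\section{Implementation in Advised Strategies with Sealed Bids}\label{sec:prelim}

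Let $M$ be the set of items and $\opt$ the optimal welfare. For a vector $p$, write $p(S)=\sum_{j\in S}p_j$. Logarithms are binary. We assume $n\ge2$, since a lone bidder can be given everything. Valuations are monotone, vanish on $\emptyset$, and take integer values in $[0,2^B]$ for a known $B$. Polynomial means polynomial in $n$, $m$ and $B$. The approximation ratios do not depend on $n$ or $B$.

A valuation is \emph{XOS} if it is a maximum of nonnegative additive functions. Submodular valuations are XOS, and XOS valuations are subadditive. Taking the additive function that attains the maximum on a given set yields the following.

\begin{fact}\label{fact:xos}
Let all valuations be XOS.
\begin{enumerate}
\item[(a)] Every allocation $(O_i)_i$ has \emph{supporting prices} $q\ge0$. These vanish on unallocated items and satisfy $q(O_i)=v_i(O_i)$ and $v_i(T)\ge q(T\cap O_i)$ for all $i$ and $T$.
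\item[(b)] If a random set $Y$ contains each item of a fixed set $T$ with probability at least $1/2$, then $\E[v_i(Y)]\ge v_i(T)/2$.
\end{enumerate}
\end{fact}

\begin{definition}[Mechanism with Sealed Bids]
The seller calls each bidder at most once. It privately shows her a \emph{view}, and she privately answers with an action. A view is \emph{possible} for a bidder if it occurs with positive probability for some behavior of the others. A \emph{strategy} maps her possible views to actions. Her utility is her value minus her payment. A strategy $s'$ \emph{dominates} $s$ if it gives at least as much expected utility against all strategies of the others, and strictly more against some.
\end{definition}

The next definition is that of~\cite{CTW20}, with views in place of states.

\begin{definition}[Advice]
Advice $A$ maps a valuation $v$, a view $x$ and a tentative action $a$ to an action $A(v,x,a)$. It turns a strategy $s$ into the strategy $A^{v,s}(x)=A(v,x,s(x))$. The advice is \emph{useful} if $A^{v,s}$ always equals or dominates $s$, and applying the advice twice is the same as applying it once. A strategy $s$ is \emph{advised} for $v$ if $A^{v,s}=s$.

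A mechanism with useful advice guarantees an $\alpha$-approximation in \emph{implementation in advised strategies} if the expected welfare is at least $\opt/\alpha$ whenever every bidder plays an advised strategy.
\end{definition}

We work with pure strategies. The guarantee extends to mixtures of advised strategies by averaging.

\begin{definition}[Approximate Demand Oracle~\cite{CTW20}]
Let $0<c,d\le1$. A \emph{$(c,d)$-approximate demand oracle} takes a valuation $v$, a set $U\subseteq M$ and prices $p\ge 0$ on $U$. It returns a set $Z=D(v,p,U)\subseteq U$ with
\[
v(Z)-p(Z)\ \ge\ c\cdot\max_{T\subseteq U}\{v(T)-p(T)/d\}.
\]
\end{definition}

Our oracles are deterministic. The definition in~\cite{CTW20} has $U=M$. The general case follows by pricing each item outside $U$ above $v(M)$, because the returned set has nonnegative utility.

\begin{proposition}[{\cite[Section 3]{CTW20}}]\label{prop:greedy}
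Submodular valuations have a deterministic poly-time $(1/2,1/2)$-approximate demand oracle that uses only value queries.
\end{proposition}
\begin{proof}
Scan $U$, and add $j$ to $Z$ if its marginal value is at least $2p_j$. Then $v(Z)\ge2p(Z)$, so $v(Z)-p(Z)\ge v(Z)/2$. By submodularity, $v(T)\le v(Z)+2p(T)$ for every $T\subseteq U$.
\end{proof}

\section{The Ticket Mechanism}\label{sec:mech}

From now on, all valuations lie in a class of XOS valuations with a $(c,d)$-approximate demand oracle $D$. Only the advice calls $D$. The mechanism just needs to know $d$.

\heading{Parameters.} Set
\[
R=\max\{2,\log^* m\},\qquad
g=\left\lceil\log\frac{2^{10}(R+1)^2}{d}\right\rceil,\qquad
h=\lceil\log(32R(R+2))\rceil .
\]
There are $R$ rounds of ticket sales. The first window length is $L_1=g+\lceil\log m\rceil$. For $1\le r\le R$, the next window length, the number of colors and the fee rate are
\[
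L_{r+1}=g+\lceil2\log L_r\rceil,\qquad
k_r=2L_r,\qquad
\varphi_r=\frac{1}{8Rk_r}=\frac1{16RL_r}.
\]

\begin{lemma}\label{lem:param}
Every $L_r$ is $O(g+\log m)$, and $L_{R+1}\le4(g+1)$.
\end{lemma}

The proof is in Appendix~\ref{app:param}.

\heading{Windows, Tickets and Baskets.} For each item $j$, the mechanism computes numbers $\tau_j^0,\dots,\tau_j^R$. For $1\le r\le R+1$, the \emph{window} of $j$ is
\[
W_j^r=\{2^{-\ell}\tau_j^{r-1}:\ \ell=0,\dots,L_r-1\}
\]
if $\tau_j^{r-1}>0$, and is empty otherwise. A \emph{ticket} of round $r\le R$ is a pair $(j,\pi)$ with $\pi\in W_j^r$, and $\pi$ is its \emph{price}. At any time, a ticket is either \emph{open} or \emph{closed}.

A \emph{basket} $\sigma$ is a set of open tickets, each marked with one color from $\{1,\dots,k_r\}$. It may contain several tickets for one item. Let $f(\sigma)$ be the total price of its tickets. Let $S^\kappa(\sigma)$ be the set of items that have a ticket of color $\kappa$ in $\sigma$, and let $S(\sigma)=\bigcup_\kappa S^\kappa(\sigma)$.

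\heading{TicketMechanism.}
\begin{enumerate}
\item Independently put each bidder in $N_0$ with probability $1/2$, and otherwise in a uniformly random one of $N_1,\dots,N_{R+1}$. Ask each bidder in $N_0$ for an integer bid in $[0,2^B]$ on the grand bundle $M$, showing her nothing else. Let $V$ be the highest bid, or $0$ if $N_0$ is empty. Set $\tau_j^0=V$ for all $j$.

\item For $r=1,\dots,R$, open all tickets of round $r$ and call the bidders of $N_r$ in order of index. Bidder $i$ is shown only $r$ and the set of open tickets of round $r$. She chooses a basket $\sigma_i$. Then flip a fresh fair coin.
\begin{itemize}
\item On heads, $i$ is \emph{sampled}. All tickets in $\sigma_i$ close. She pays nothing and receives nothing.
\item On tails, $i$ \emph{stays}. She pays $\varphi_rf(\sigma_i)$. Her tickets remain open to later bidders.
\end{itemize}
At the end of the round, let $\tau_j^r$ be the highest price of a ticket for $j$ closed in this round, or $0$ if there is none.

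\item Draw $r\in\{1,\dots,R\}$ uniformly. Independently choose one of four endings uniformly.
\begin{itemize}
\item \textsc{Bundle}. Sell $M$ by a second-price auction on the bids of $N_0$, breaking ties uniformly at random.
\item \textsc{Lottery}$(r)$. Each staying bidder $i\in N_r$ is given an independent uniform color $\kappa_i$, and is said to \emph{claim} the set $S^{\kappa_i}(\sigma_i)$. Each claimed item goes, for free, to the last bidder who claims it.
\item \textsc{Rank}$(r)$. For each item $j$, list the staying bidders of $N_r$ who hold a ticket for $j$. Sort them in decreasing order of their highest ticket price for $j$, breaking ties by index. Draw a uniform position in $\{1,\dots,h\}$, independently for each item. Give $j$ for free to the bidder in that position, if there is one.
\item \textsc{Sale}. Draw $\ell\in\{0,\dots,L_{R+1}-1\}$ uniformly. Put each item $j$ with $\tau_j^R>0$ on sale at price $2^{-\ell}\tau_j^R$. Call the bidders of $N_{R+1}$ in order of index. Each is shown the items still on sale and their prices, and buys any subset.
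\end{itemize}
\end{enumerate}

The game is finite. By Lemma~\ref{lem:param}, its running time and communication are polynomial in $n$, $m$, $B$ and $\log(1/d)$, whatever the bidders do. For constant $d$, a basket takes $O(m\log m\log\log m)$ bits.

\begin{observation}\label{obs:sealed}
If bidder $i$ stays, then no other bidder's view depends on $\sigma_i$.
\end{observation}

Indeed, the open tickets and the numbers $\tau_j^r$ are determined by $V$ and the baskets of the sampled bidders.

\section{Advice from Approximate Demand Oracles}\label{sec:advice}

\subsection{Two Safe Ways to Change a Basket}

Fix arbitrary strategies for all bidders except $i$. Fix a round $r\le R$ and a full history of the game, including the partition into groups, up to the moment when $i\in N_r$ is called. In this subsection we condition on this history and on $i$ staying. Let $u(\sigma)$ be her expected utility if she chooses $\sigma$. Before her coin is flipped, her expected utility is then $u(\sigma)/2$.

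It is convenient to draw the colors of all staying bidders whichever ending is chosen. Let $X$ be the set of items claimed by the staying bidders who come after $i$ in $N_r$. In \textsc{Lottery}$(r)$, bidder $i$ receives $S^{\kappa_i}(\sigma)\setminus X$.

\begin{lemma}\label{lem:conflict}
The set $X$ is independent of $\kappa_i$, and its distribution does not depend on $\sigma$. For every fixed set $T$, we have $\E[v_i(T\setminus X)]\ge v_i(T)/2$.
\end{lemma}
\begin{proof}
The first sentence follows from Observation~\ref{obs:sealed} and the independence of the colors.

Fix a ticket. It closes as soon as a bidder who chooses it is sampled. So at least $z$ later bidders choose it and stay only if the first $z$ later bidders who choose it all get tails. Each coin is flipped after the choice, so this has probability at most $2^{-z}$. Hence the expected number of later staying holders of the ticket is at most $1$.

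Each such holder is given the color that she put on this ticket with probability $1/k_r$. An item $j$ has at most $L_r$ tickets, so $\Pr[j\in X]\le L_r/k_r=1/2$. Now apply Fact~\ref{fact:xos}(b).
\end{proof}

\begin{lemma}\label{lem:moves}
The following hold for every basket $\sigma$.
\begin{enumerate}
\item[(a)] $u(\emptyset)=0$ and $u(\sigma)\le v_i(S(\sigma))-\varphi_rf(\sigma)$.
\item[(b)] Let $\kappa$ be a color and $Z$ a set of items. For each $j\in Z$, let $(j,p_j)$ be an open ticket outside $\sigma$. Let $\sigma'$ be $\sigma$ with these tickets added in color $\kappa$. Then
\[
u(\sigma')-u(\sigma)\ \ge\ \varphi_r\bigl(v_i(Z)-p(Z)-2v_i(S^\kappa(\sigma))\bigr).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Bidder $i$ receives items only in \textsc{Lottery}$(r)$ and \textsc{Rank}$(r)$, and only items of $S(\sigma)$. This gives (a).

For (b), Observation~\ref{obs:sealed} lets us couple the two executions so that all other bidders have the same baskets and coins. Consider \textsc{Rank}$(r)$ with these fixed. Adding tickets can only enlarge the set of items for which $i$ is in the first $h$ positions. She receives each item of that set independently with probability $1/h$. As $v_i$ is monotone, her expected value in this ending does not fall.

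In \textsc{Lottery}$(r)$, nothing changes unless $\kappa_i=\kappa$. The probability that this ending is chosen and $\kappa_i=\kappa$ is $1/(4Rk_r)=2\varphi_r$. In that event, $\sigma$ gives her value at most $v_i(S^\kappa(\sigma))$. The basket $\sigma'$ gives her a superset of $Z\setminus X$, whose expected value is at least $v_i(Z)/2$ by Lemma~\ref{lem:conflict}. Her payment rises by $\varphi_rp(Z)$. Therefore
\[
u(\sigma')-u(\sigma)\ge2\varphi_r\left(\tfrac12v_i(Z)-v_i(S^\kappa(\sigma))\right)-\varphi_rp(Z).\qedhere
\]
\end{proof}

The bounds in Lemma~\ref{lem:moves} involve only the bidder's own valuation and view, so the advice can evaluate them.

\subsection{The Advice}

Given a valuation $v$ and a view in round $r$, the procedure $\Fill(\sigma)$ repeats the following steps.
\begin{enumerate}
\item Let $U$ be the set of items that have an open ticket outside $\sigma$. For $j\in U$, let $p_j$ be the lowest price of such a ticket.
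\item Let $Z=D(v,p,U)$. Let $\kappa$ be the first color that minimizes $v(S^\kappa(\sigma))$.
\item If $v(Z)-p(Z)>2v(S^\kappa(\sigma))$, add the tickets $(j,p_j)$ for $j\in Z$ to $\sigma$ in color $\kappa$. Otherwise stop and return $\sigma$.
\end{enumerate}
Every pass but the last adds a ticket, so there are at most $mL_r+1$ passes. Call $\sigma$ \emph{full} if $\Fill(\sigma)=\sigma$. Every output of $\Fill$ is full. Call $\sigma$ \emph{affordable} if $\varphi_rf(\sigma)\le v(S(\sigma))$.

\begin{lemma}\label{lem:empty}
The basket $\Fill(\emptyset)$ is affordable.
\end{lemma}
\begin{proof}
A pass that adds tickets raises $f(\sigma)$ by
\[
p(Z)<v(Z)-2v(S^\kappa(\sigma))\le v(S^\kappa(\sigma)\cup Z)-v(S^\kappa(\sigma)).
\]
The right side is the increase in $\sum_\kappa v(S^\kappa(\sigma))$. So the output satisfies $f(\sigma)\le\sum_\kappa v(S^\kappa(\sigma))\le k_rv(S(\sigma))$, and $\varphi_rk_r\le1$.
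\end{proof}

The advice $A$ treats the three kinds of view as follows.
\begin{itemize}
\item It replaces any bid on the grand bundle by $v(M)$.
\item It replaces a basket $\sigma$ by $\Fill(\sigma)$ if that basket is affordable, and by $\Fill(\emptyset)$ otherwise.
\item In \textsc{Sale}, with items $U$ on sale at prices $p$, it replaces the tentative set by $D(v,p,U)$ if this has strictly higher utility. Otherwise it keeps the tentative set.
\end{itemize}

\begin{proposition}\label{prop:useful}
The advice $A$ is useful. A bidder who plays an advised strategy bids $v(M)$ if she is in $N_0$, and chooses a full and affordable basket if she is in one of $N_1,\dots,N_R$. In \textsc{Sale}, she obtains at least the utility of the set $D(v,p,U)$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:empty}, every basket that $A$ outputs is full and affordable, and $A$ leaves such baskets unchanged. The other two rules clearly leave their own outputs unchanged. So $A$ is idempotent, and advised strategies behave as stated.

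It remains to show that $A^{v,s}$ dominates $s$ when they differ. A bidder acts at most once, so the distribution of the history up to her turn does not depend on her strategy. It is therefore enough to compare the two strategies view by view.

Suppose $A$ changes a basket $\sigma$. By Lemma~\ref{lem:moves}(b), each pass of $\Fill$ that adds tickets strictly increases $u$. If $\Fill(\sigma)$ is affordable, this shows that the change is a strict gain. If it is not, Lemma~\ref{lem:moves}(a) gives
\[
u(\sigma)\le u(\Fill(\sigma))<0=u(\emptyset)\le u(\Fill(\emptyset)).
\]
So the change is a strict gain at every history with this view, against all strategies of the others. The same is true of a change in \textsc{Sale}. In both cases the view is possible, so some strategies of the others reach it with positive probability.

Finally, a bid on the grand bundle affects its author only in \textsc{Bundle}, where bidding $v(M)$ is always optimal. To see that it is sometimes strictly better than $b\ne v(M)$, let all other bidders bid $b$. With positive probability, $N_0$ consists of this bidder and one other. Then $b$ earns $(v(M)-b)/2$ in \textsc{Bundle}, while $v(M)$ earns the larger amount $\max\{v(M)-b,0\}$.
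\end{proof}

The seller never pays a bidder. Also, since $u(\Fill(\emptyset))\ge0$, each bidder has an advised strategy with nonnegative expected utility against all strategies of the others. She may still pay for tickets and win nothing.

\section{Welfare Guarantees}\label{sec:welfare}

Fix an advised strategy for each bidder, and assume $\opt>0$. Let $i^*$ maximize $v_i(M)$. With probability $1/2$ we have $i^*\in N_0$, and then $V=v_{i^*}(M)$. If $v_{i^*}(M)>\opt/2$, the ending \textsc{Bundle} alone gives expected welfare at least $\opt/16$. So in Sections~\ref{sec:track} and~\ref{sec:endings} we assume $v_{i^*}(M)\le\opt/2$, and we \emph{condition on $i^*\in N_0$}. In particular, $V$ is a fixed positive number.

Fix an optimal allocation $(O_i)_i$ with supporting prices $q$. Call $i$ the \emph{owner} of the items in $O_i$. Let $J$ be the set of items with $q_j>0$ whose owner is not $i^*$. Then $\opt/2\le q(J)\le\opt$.

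Every positive $\tau_j^r$ and every ticket price lies on the grid $\{V,V/2,V/4,\dots\}$. For $j\in J$, let the \emph{target} $t_j$ be the largest grid point that is at most $dq_j/2$. Since $q_j\le V$,
\begin{equation}\label{eq:target}
dq_j/4<t_j\le dq_j/2 .
\end{equation}
The targets are not random.

\subsection{Tracking the Targets}\label{sec:track}

We first bound the total effect of overbidding.

\begin{lemma}\label{lem:mass}
In every execution, $\sum_j\tau_j^r\le16RL_r^2\cdot\opt$ for all $1\le r\le R$.
\end{lemma}
\begin{proof}
Let $I$ be the set of sampled bidders in $N_r$. For $i\in I$ and $0\le\ell<L_r$, let $T_{i,\ell}$ be the set of items $j$ whose ticket $(j,2^{-\ell}\tau_j^{r-1})$ is in $\sigma_i$. A closed ticket cannot be chosen again, so for fixed $\ell$ the sets $T_{i,\ell}$ are disjoint. Hence $\sum_{i\in I}v_i(T_{i,\ell})\le\opt$. By affordability and subadditivity,
\[
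\sum_j\tau_j^r\le\sum_{i\in I}f(\sigma_i)\le\frac1{\varphi_r}\sum_{i\in I}v_i(S(\sigma_i))\le\frac1{\varphi_r}\sum_{\ell}\sum_{i\in I}v_i(T_{i,\ell})\le\frac{L_r}{\varphi_r}\opt.\qedhere
\]
\end{proof}

For $j\in J$, define the \emph{exit round} $\rho(j)$ as the first $r\in\{1,\dots,R\}$ with $\tau_j^r<t_j$. Set $\rho(j)=R+1$ if there is no such $r$. In both cases $\tau_j^{\rho(j)-1}\ge t_j$. Call $j$ \emph{low} if $t_j\notin W_j^{\rho(j)}$.

\begin{lemma}\label{lem:low}
In every execution, the supporting prices of the low items sum to at most $\opt/16$.
\end{lemma}
\begin{proof}
Let $j$ be low with $\rho(j)=r$. Both $t_j$ and $\tau_j^{r-1}\ge t_j$ are grid points, so $t_j\le2^{-L_r}\tau_j^{r-1}$. By~\eqref{eq:target}, the low items with exit round $r$ contribute at most $(4/d)\,2^{-L_r}\sum_j\tau_j^{r-1}$.

We claim that $2^{-L_r}\sum_j\tau_j^{r-1}\le2^{-g}\cdot16R\cdot\opt$. For $r=1$, use $\sum_j\tau_j^0=mV\le m\cdot\opt$ and $2^{L_1}\ge2^gm$. For $r\ge2$, use Lemma~\ref{lem:mass} and $2^{L_r}\ge2^gL_{r-1}^2$. Summing over the $R+1$ values of $r$ gives at most
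\[
(R+1)\cdot\frac4d\cdot\frac{d}{2^{10}(R+1)^2}\cdot16R\cdot\opt\le\frac{\opt}{16}.\qedhere
\]
\end{proof}

Call $j\in J$ \emph{timely} if it is not low, and its owner is in $N_{\rho(j)}$ and is not sampled. Bidders in $N_{R+1}$ are never sampled. Call $j$ \emph{crowded} if, in some round $r\le R$, at least $h$ bidders choose a ticket for $j$ of price at least $t_j$, and the first $h$ of them all stay. Let $G$ be the set of items that are timely and not crowded.

\begin{lemma}\label{lem:good}
$\E[q(G)]\ge\opt/(32(R+2))$.
\end{lemma}
\begin{proof}
Imagine that each bidder's group and coin are drawn in advance, independently across bidders. Let the \emph{record} consist of $N_0$ and, for each $r\le R$, the set of sampled bidders in $N_r$. The view of a sampled bidder depends only on $V$, her round, and the baskets of the bidders sampled before her. The strategies are fixed, so by induction the record determines all sampled baskets. It therefore determines every $\tau_j^r$, every exit round, and the set of low items.

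Call a bidder \emph{unseen} if she is neither in $N_0$ nor sampled. A bidder other than $i^*$ is an unseen member of $N_r$ with probability $1/(4(R+1))$ for each $r\le R$, and with twice this probability for $r=R+1$. So she is unseen with probability at least $1/4$. By independence across bidders, given the record, an unseen bidder lies in each of $N_1,\dots,N_{R+1}$ with probability at least $1/(R+2)$.

Thus, given the record, an item of $J$ that is not low and has an unseen owner is timely with probability at least $1/(R+2)$. By Lemma~\ref{lem:low}, the expected sum of $q_j$ over timely items is at least
\[
\frac1{R+2}\left(\frac{q(J)}4-\frac{\opt}{16}\right)\ge\frac{\opt}{16(R+2)}.
\]

Now fix $j\in J$ and a round. The target $t_j$ is fixed, and each bidder's coin is independent of her basket and of everything before it. So the probability that $h$ bidders choose a ticket for $j$ of price at least $t_j$, and that the first $h$ all stay, is at most $2^{-h}$. Hence $j$ is crowded with probability at most $R2^{-h}\le1/(32(R+2))$. The expected sum of $q_j$ over crowded items is then at most $\opt/(32(R+2))$. Subtracting proves the lemma.
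\end{proof}

\subsection{Collecting the Welfare}\label{sec:endings}

Suppose $j\in G$ has exit round $r\le R$. Then $(j,t_j)$ is a ticket of round $r$, because $j$ is not low. This ticket is open throughout the round, because $\tau_j^r<t_j$. The owner of $j$ is called in this round and stays. We split $G$ into three sets.
\begin{itemize}
\item $G_{\rm skip}$ contains the items with $\rho(j)\le R$ whose owner's basket omits $(j,t_j)$.
\item $G_{\rm hold}$ contains the items with $\rho(j)\le R$ whose owner's basket contains $(j,t_j)$.
\item $G_{\rm last}$ contains the items with $\rho(j)=R+1$.
\end{itemize}
These sets are determined before Step~3. Each is served by one ending. Write $\Wel(\cdot)$ for the expected welfare given the type of ending, averaged over $r$.

\begin{lemma}\label{lem:lottery}
$\Wel(\textup{\textsc{Lottery}})\ge\dfrac{c}{8R}\,\E[q(G_{\rm skip})]$.
\end{lemma}
\begin{proof}
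For a staying bidder $i$, let $\mu_i=\min_\kappa v_i(S^\kappa(\sigma_i))$ and $T_i=G_{\rm skip}\cap O_i$. Let $U$, $p$ and $Z$ be as in the first pass of $\Fill(\sigma_i)$. For each $j\in T_i$, the ticket $(j,t_j)$ is open at $i$'s turn and lies outside $\sigma_i$. So $j\in U$ and $p_j\le t_j\le dq_j/2$. Since $\sigma_i$ is full,
\[
2\mu_i\ge v_i(Z)-p(Z)\ge c\bigl(v_i(T_i)-p(T_i)/d\bigr)\ge\frac c2\,q(T_i).
\]
Hence $\sum_{i\text{ stays}}\mu_i\ge(c/4)\,q(G_{\rm skip})$ in every execution.

Next, condition on the history at which $i\in N_r$ is called and on her staying. This fixes $\sigma_i$ and $\mu_i$. By Lemma~\ref{lem:conflict}, her expected value in \textsc{Lottery}$(r)$ is at least $\mu_i/2$. Her round is drawn with probability $1/R$. So $\Wel(\textsc{Lottery})\ge\frac1{2R}\E\bigl[\sum_{i\text{ stays}}\mu_i\bigr]$, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:rank}
$\Wel(\textup{\textsc{Rank}})\ge\dfrac1{Rh}\,\E[q(G_{\rm hold})]$.
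\end{lemma}
\begin{proof}
Fix the outcome of Steps~1 and~2, and let $j\in G_{\rm hold}$ have exit round $r$. Consider the bidders of $N_r$ who chose a ticket for $j$ of price at least $t_j$. They all stayed, because $\tau_j^r<t_j$. As $j$ is not crowded, there are fewer than $h$ of them. They fill the first positions in the list for $j$, and the owner of $j$ is one of them. So the owner receives $j$ with probability at least $1/(Rh)$. By Fact~\ref{fact:xos}(a), the welfare is at least the sum of $q_j$ over the items that go to their owners.
\end{proof}

The last case is the usual fixed-price argument~\cite{DNS06,FGL15}, as adapted to approximate demand in~\cite{CTW20}.

\begin{lemma}\label{lem:sale}
$\Wel(\textup{\textsc{Sale}})\ge\dfrac{\min\{c,d\}}{4L_{R+1}}\,\E[q(G_{\rm last})]$.
\end{lemma}
\begin{proof}
Fix the outcome of Steps~1 and~2. Let $H$ be the set of items $j\in G_{\rm last}$ that are put on sale at price $t_j$. Each $j\in G_{\rm last}$ has $t_j\in W_j^{R+1}$, so it lies in $H$ with probability $1/L_{R+1}$.

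Now fix the prices. By~\eqref{eq:target}, each sold item $j\in H$ brings revenue at least $dq_j/4$. For $i\in N_{R+1}$, let $H_i$ be the set of items of $H\cap O_i$ that are never sold. They are on sale at $i$'s turn, so her utility is at least
\[
c\bigl(v_i(H_i)-t(H_i)/d\bigr)\ge\frac c2\,q(H_i).
\]
Every item of $H$ has its owner in $N_{R+1}$. The welfare equals the revenue of the sale plus the utilities of the bidders in $N_{R+1}$, so it is at least $\min\{c,d\}\,q(H)/4$.
\end{proof}

\subsection{Formal Statement of the Main Result}

\begin{theorem}\label{thm:general}
Let $\mathcal V$ be a class of XOS valuations with a deterministic $(c,d)$-approximate demand oracle $D$, and let $R=\max\{2,\log^* m\}$. For bidders with valuations in $\mathcal V$, the sealed-bid TicketMechanism with advice $A$ guarantees an
\[
O\!\left(\max\left\{\frac1c,\frac1d\right\}\cdot R^2\log\frac Rd\right)
\]
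approximation in implementation in advised strategies. The mechanism and the advice run in time polynomial in $n$, $m$, $B$ and $\log(1/d)$, counting each value query and each call to $D$ as one step.
\end{theorem}
\begin{proof}
The advice is useful by Proposition~\ref{prop:useful}. The time bounds follow from Lemma~\ref{lem:param} and the bound on the number of passes of $\Fill$.

If $v_{i^*}(M)>\opt/2$, we saw that the expected welfare is at least $\opt/16$. Otherwise, let
\[
\Lambda=\max\left\{\frac{8R}c,\ Rh,\ \frac{4L_{R+1}}{\min\{c,d\}}\right\}.
\]
The event $i^*\in N_0$ has probability $1/2$, and each type of ending has probability $1/4$. By Lemmas~\ref{lem:lottery}, \ref{lem:rank} and~\ref{lem:sale}, and then Lemma~\ref{lem:good}, the unconditional expected welfare is at least
\[
\frac1{8\Lambda}\,\E\bigl[q(G)\mid i^*\in N_0\bigr]\ \ge\ \frac{\opt}{256(R+2)\Lambda}.
\]
Finally, $h=O(\log R)$, and $L_{R+1}=O(\log(R/d))$ by Lemma~\ref{lem:param}.
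\end{proof}

Theorem~\ref{thm:main} is the case $c=d=1/2$, with the oracle of Proposition~\ref{prop:greedy}.

\section{Undominated Strategies beyond Submodular Bidders}\label{sec:xos}

The mechanism never calls the demand oracle, and the usefulness of the advice does not depend on its running time. So if only communication is restricted, the guarantee covers all XOS bidders and can be stated without any advice.

\begin{corollary}\label{cor:xos}
For XOS bidders, there is a finite randomized mechanism with sealed bids and polynomial communication in which every profile of undominated strategies gives an $O((\log^* m)^2\log\log^* m)$-approximation to the optimal welfare in expectation.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:general} with an exact demand oracle and a fixed tie-breaking rule. This is in particular a $(1/2,1/2)$-approximate demand oracle, so we may use the same mechanism as in Theorem~\ref{thm:main}. A strategy $s$ that is not advised is dominated by $A^{v,s}$. Hence every undominated strategy is advised, as observed in~\cite{CTW20}.
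\end{proof}

Since the game is finite, every strategy is either undominated or dominated by an undominated one. So every bidder has a strategy to which the corollary applies.

\appendix
\section{Proof of Lemma~\ref{lem:param}}\label{app:param}

Let $y_0=m$ and $y_r=\max\{1,\log y_{r-1}\}$. This sequence is nonincreasing, and $y_{R+1}=1$ because $R\ge\log^* m$. So both claims follow from the bound $L_r\le4(y_r+g)$, which we prove by induction.

For $r=1$, we have $L_1\le g+y_1+1\le4(y_1+g)$. For the inductive step, note that $y_r+g\le2y_rg$, since both numbers are at least $1$. Hence
\[
L_{r+1}\le g+1+2\log(8y_rg)=g+7+2\log g+2\log y_r\le4g+2y_{r+1},
\]
where the last inequality uses $g\ge10$. \qed

\end{document}
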